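\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{\z@}%
{-\fontdimen2\font}{\normalfont\bfseries}}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Perm}{\operatorname{Perm}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\one}{\mathbf 1}
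\newcommand{\id}{\mathsf e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\title[Projected Power Iterations below the Spectral Threshold]
{Projected Power Iterations Synchronize Permutations below the Spectral Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether the projected power method for permutation synchronization can
succeed when its spectral initializer fails. There are $n$ unknown permutations
of $m$ objects, all pairs are measured, and each measurement is correct with
probability $\pi_0$ and uniformly random otherwise. Earlier guarantees for the
method require $\pi_0$ to exceed the spectral scale $n^{-1/2}$. We show that, with
many objects, it works polynomially below this scale. If $m\ge n^{100}$ and
$\pi_0\le c_0n^{-1/2}$, the leading eigenspace is asymptotically orthogonal to the
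truth, and the reference-block initializer essentially reproduces the raw
measurements to the reference, almost all of which are wrong. Nevertheless, for
$\pi_0\gg n^{-3/5}(\log n)^{1/5}$, the second and all later iterates label all but
a vanishing fraction of the objects correctly, however ties are broken. If the
iteration starts directly from the raw measurements, then $m\gg n^2$ suffices for
this conclusion, and $m\ge n^{1+\chi}$ suffices for a polynomial improvement on
$n^{-1/2}$. With a diagonal shift $0<s<1$ and $m$ at least a suitable power of $n$,
the trajectory from this start coincides at all times with two-neighbor bootstrap
percolation. Exact recovery then has a sharp threshold at $\pi_0=(2n^2)^{-1/3}$.
\end{abstract}

\maketitle

\section{Introduction}

Consider $n$ images of one collection of $m$ objects, where image $i$ lists the
objects in an unknown order $P_i\in\Perm(m)$. A pairwise matcher reports an
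estimate of $P_iP_j^\top$ for each pair of images, and most of its reports may be
wrong. The task of permutation synchronization is to infer the orders, up to one
common relabeling. The projected power method (PPM) does this by voting: each image
collects the labels proposed by the other images and solves an assignment problem.
The method is normally started from a spectral estimate and analyzed as a way of
refining that estimate.

We work in the uniform corruption model with all pairs observed. A measurement is
\emph{clean} with probability $\pi_0$, and is a uniformly random permutation
otherwise. The clean measurements have $m$ eigenvalues near $n\pi_0$, and the bulk
spectrum of the corrupted ones has radius of order $\sqrt n$. We therefore call
$\pi_0=n^{-1/2}$ the \emph{spectral threshold}. Our question is what spectrally
initialized PPM does below it. One might expect that the initializer returns noise
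and that the iteration has nothing to refine. When the objects are numerous, the
initializer instead returns a specific estimate with a vanishing fraction of correct
blocks, and the iteration recovers the rest from these blocks.

\paragraph{Previous works}
Chen and Cand\`es~\cite{CC} analyze PPM for cyclic alignment. Liu, Yue, and
So~\cite{LYS} and Gao and Zhang~\cite{GZ} prove contraction from a good initial
estimate for permutations under additive noise. The closest work is that of
Huroyan and Lerman~\cite{HL}, whose model, algorithm, and initializer we use. They
prove contraction for every estimate with a fixed majority of correct blocks, and
show that the reference-block spectral initializer has such a majority. With
complete observations, both results assume $m=o(n\pi_0^2)$, which forces $m=o(n)$
and $\pi_0\gg n^{-1/2}$.

The guarantees for the standard alternatives stop at the same scale. For spectral
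rounding~\cite{PKS}, Ling~\cite{Ling} proves exact recovery when
$\pi_0\ge C\sqrt{\log(nm)/n}$. The semidefinite guarantee in~\cite{CGH} has the
same order up to logarithms. Romanov and Gavish~\cite{RG} establish the spectral
phase transition in fixed dimension. The guarantees for cycle-edge message
passing in~\cite{LS,LSL} require a polynomially larger $\pi_0$. For large groups,
however, the information-theoretic limit lies below $n^{-1/2}$~\cite{CSG}. A related
effect occurs in block models with $N$ vertices and $q\gg\sqrt N$ communities,
where Chin, Mossel, Sohn, and Wein~\cite{CMSW} cross the Kesten--Stigum bound by
counting nonbacktracking walks. With $N=nm$ and $q=m$, their condition becomes
$m\gg n$, which is also our regime.

We borrow several tools. The threshold for bootstrap percolation on a random graph
is due to Janson, \L uczak, Turova, and Vallier~\cite{JLTV}. Yartseva and
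Grossglauser~\cite{YG} apply it to a seeded graph-matching algorithm that has an
explicit threshold rule. In PPM there is no such rule, and it has to be derived from
the assignment problems. The monotone bilinear energy for synchronous updates goes
back to work on threshold networks~\cite{GO}. Our analysis of the initializer compares
a random graph with a tree-like limit, as is familiar for random regular
graphs~\cite{BHY}. To make the comparison quantitative, we adapt the polynomial
method of Chen, Garza-Vargas, Tropp, and van Handel~\cite{CGTV} from traces to
entrywise statistics.

\paragraph{Main results}
Write $\err(Q)$ for the optimally aligned fraction of the $nm$ object labels that
an estimate $Q$ gets wrong. The \emph{reference column} is the estimate that labels
each image by its raw measurement to image~$1$. It is correct on about $n\pi_0$
blocks.

First, two PPM updates from the reference column give $\err=o(1)$, and all later
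iterates keep this accuracy (Theorem~\ref{th:two}). For $\pi_0\le n^{-1/2}$, this
holds with high probability in each of the following regimes:
\[
\begin{array}{l|l}
\text{number of objects}&\text{clean probability}\\ \hline
m\gg n^2&\pi_0\gg n^{-3/5}(\log n)^{1/5}\\
m\gg n^{3/2}&\pi_0\gg n^{-4/7}(\log n)^{1/7}\\
m\ge n^{1+\chi},\ \ 0<\chi\le1/3&\pi_0\ge n^{-1/2-\chi^2/4}
\end{array}
\]
Ties may be broken adversarially, and the start may be slightly perturbed in a
measurement-dependent way.

Second, a diagonal shift makes the dynamics exactly solvable. Give each image's
current estimate a vote of weight $s\in(0,1)$, and let $m$ be at least a suitable
power of $n$; for $s=1/2$ it suffices that $m\ge n^7$. From the reference column,
an incorrect block then changes exactly when it has two correct clean neighbors,
and at that moment it becomes correct (Theorem~\ref{th:boot}). Consequently,
\[
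\pi_c:=(2n^2)^{-1/3}
\]
is a sharp threshold (Corollary~\ref{cor:sharp}). Above $(1+\epsilon)\pi_c$, all
permutations are recovered exactly in $O(\log\log n)$ iterations. Below
$(1-\epsilon)\pi_c$, every iterate has error $1-o(1)$.

Third, for $m\ge n^{100}$ and $\pi_0\le c_0n^{-1/2}$, the spectral initializer
agrees with the reference column on all but $m^{0.99}$ of the $nm$ labels
(Theorem~\ref{th:spec}). If also $\pi_0\gg n^{-3/5}(\log n)^{1/5}$, the algorithm
of~\cite{HL}, without any modification, therefore satisfies
\[
\err(Q^{(0)})=1-o(1),\qquad \sup_{t\ge2}\err(Q^{(t)})=o(1)
\]
with high probability (Corollary~\ref{cor:end}). To our knowledge, these are the
first end-to-end guarantees for PPM in permutation synchronization below the
spectral threshold.

\paragraph{Signal scales and scope}
Put $\lambda:=n\pi_0^2$. A typical image has about $\lambda$ clean neighbors, in
expectation, among the $n\pi_0$ initially correct ones. When $m\gg n^2$, corrupted
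votes rarely coincide, so two agreeing votes win. The first update thus corrects
about $n\lambda^2$ blocks. At the next update each image receives about
$n\pi_0\lambda^2=n^3\pi_0^5$ correct votes, which explains the exponent $3/5$. The
corrected blocks outnumber the initial ones when $n^2\pi_0^3$ is large, which
explains the exponent $2/3$.

We treat complete observations only. Without a shift, our conclusion concerns the
fraction of wrong labels, which is weaker than the fraction of wrong blocks used
in~\cite{HL}. We do not know whether $3/5$ is optimal in that case, and we have not
optimized the exponent $100$. Finally, $\pi_c$ is the threshold of the shifted
iteration and is not claimed to be a computational limit. For such large $m$,
testing cycles for exact consistency also gives information below $n^{-1/2}$.

\paragraph{Structure of this paper}
Section~\ref{sec:setting} gives the model, and Section~\ref{sec:ppm} gives the
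iteration and its two initializers. Section~\ref{sec:theory} proves the three
results in the order above and combines them into the end-to-end guarantee.

\section{Mathematical Setting for Permutation Synchronization}
\label{sec:setting}

We identify $\Perm(m)$ with the $m\times m$ permutation matrices. An estimate
$Q\in\Perm^n(m)$ is an $nm\times m$ matrix with blocks $Q_1,\dots,Q_n\in\Perm(m)$,
and $P$ denotes the ground truth. We read $Q_i(a,b)=1$ as saying that object $a$ of
image $i$ has label $b$. Put $\ip AB=\tr(A^\top B)$. For two permutation matrices,
or two estimates, $d(\cdot,\cdot)$ is the number of rows in which they differ.

The \emph{clean graph} $G$ is an Erd\H os--R\'enyi graph $G(n,\pi_0)$, with
adjacency matrix $B$. The remaining pairs are \emph{corrupted}. For $i<j$, let
$U_{ij}$ be uniform on $\Perm(m)$, independently of each other and of $G$, and put
$U_{ji}=U_{ij}^\top$. We observe the symmetric block matrix $L$ given by $L_{ii}=0$
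and
\begin{equation}\label{eq:model}
L_{ij}=B_{ij}P_iP_j^\top+(1-B_{ij})U_{ij},\qquad i\ne j.
\end{equation}
This is the uniform corruption model of~\cite{LS,HL} with observation probability
one.

\section{Projected Power Method}
\label{sec:ppm}

For a shift $s\in[0,1)$, an \emph{$s$-trajectory} is any sequence of estimates with
\begin{equation}\label{eq:ppm}
Q_i^{(t+1)}\in\operatorname*{argmax}_{R\in\Perm(m)}
\Bigl\langle R,\ sQ_i^{(t)}+\sum_{j\ne i}L_{ij}Q_j^{(t)}\Bigr\rangle,
\qquad i\in[n],\ t\ge0.
\end{equation}
We call $L_{ij}Q_j^{(t)}$ the \emph{vote} of $j$ at $i$, and the second argument of
the inner product the \emph{score} of $i$. The choice among maximizers is
unrestricted. The case $s=0$ is the iteration of~\cite{HL}. A positive $s$ replaces
$L$ by $L+sI$, a standard device for generalized power methods~\cite{Bou}, and does
not change the eigenvectors.

The \emph{reference column} $Z$ has blocks $Z_1=I$ and $Z_i=L_{i1}$ for $i\ne1$.
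Let $\Pi$ be the orthogonal projector onto the span of $m$ leading eigenvectors of
$L$, chosen arbitrarily if eigenvalues coincide. The \emph{reference-block spectral
initializer} of~\cite{HL} is any estimate with
\begin{equation}\label{eq:sp}
Q_i^{\rm sp}\in\operatorname*{argmax}_{R\in\Perm(m)}\ip R{\Pi_{i1}},\qquad i\in[n].
\end{equation}

\begin{algorithm}
\caption{Projected power method with shift $s$}
\begin{algorithmic}
\State \textbf{Input}: the matrix $L$, a shift $s\in[0,1)$, and a number of
iterations $t_{\max}$.
\State \textbf{Set} $Q^{(0)}=Q^{\rm sp}$ (spectral start) or $Q^{(0)}=Z$
(reference-column start).
\For{$0\le t<t_{\max}$}
\State \textbf{Compute} $Q^{(t+1)}$ from the $n$ assignment problems
in~\eqref{eq:ppm}.
\EndFor
\State \textbf{Output}: $Q^{(t_{\max})}$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\label{sec:theory}

After the preliminaries, we treat two-step recovery (Section~\ref{sec:two}), the
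shifted iteration (Section~\ref{sec:boot}), and the spectral initializer
(Section~\ref{sec:spec}).

\subsection{Definitions and Assumptions}

Limits are taken as $n\to\infty$, with $m$ and $\pi_0$ depending on $n$. An event
holds \emph{with high probability} (w.h.p.) if its probability tends to one. We
write $a\gg b$ for $a/b\to\infty$. Constants $c,C>0$ may change from line to line
and may depend on the fixed parameters of the statement at hand.

\begin{definition}[Object error]
For $Q\in\Perm^n(m)$, let
\[
\err(Q):=\frac1{nm}\min_{R\in\Perm(m)}d(P,QR).
\]
Exact recovery means $\err(Q)=0$.
\end{definition}

Replace $L_{ij}$ by $P_i^\top L_{ij}P_j$ and $Q_i$ by $P_i^\top Q_iP_1$. This
preserves trajectories, both initializers, the error, and the law of the
corruptions. \emph{In all proofs we therefore take $P_i=I$.} Then
\[
L=B\otimes I+W,\qquad
1-\err(Q)=\frac1{nm}\max_{R\in\Perm(m)}\sum_i\ip R{Q_i},
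\]
where $W$ consists of the corrupted blocks.

\begin{definition}[Bootstrap sets]\label{def:boot}
Let $S_0$ consist of vertex $1$ and its neighbors in $G$. Let $\deg_S(i)$ be the
number of neighbors of $i$ in a set $S$, and put
\[
S_{t+1}:=S_t\cup\{i:\deg_{S_t}(i)\ge2\}.
\]
Define $Z_i^{(t)}=P_iP_1^\top$ for $i\in S_t$, and $Z_i^{(t)}=L_{i1}$ otherwise. In
particular, $Z^{(0)}=Z$.
\end{definition}

\begin{assumption}[Two-step scaling]\label{ass:two}
We have $\lambda=n\pi_0^2\le1$ and, for some fixed integer $r\ge2$,
\[
m^{r-1}\gg n^r,\qquad n\pi_0\lambda^r\gg\log n,\qquad m\lambda^r\gg n.
\]
\end{assumption}

\begin{remark}\label{rem:table}
Since $n\pi_0\le\sqrt n$, the second condition gives $\lambda^r\gg n^{-1/2}$. For
$r=2,3$, the third condition therefore follows from the first two. This gives the
first two rows of the table in the introduction. For the last row, take
$r=\lfloor1/\chi\rfloor+2\le5/(3\chi)$. Then $(r-1)\chi>1$,
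$\lambda^r\ge n^{-5\chi/6}$, and $n\pi_0\lambda^r\ge n^{7/36}$.
\end{remark}

\subsection{Supporting Lemmas}

Lemmas~\ref{lem:perm} and~\ref{lem:noise} concern the corruptions, and
Lemma~\ref{lem:graph} concerns the clean graph. Lemma~\ref{lem:noise}(a) takes the
place of a spectral-norm bound. It shows that an estimate collects only $O(1)$
corrupted votes per object, whereas the spectral scale is $\sqrt n$.
Lemma~\ref{lem:persist} shows that accuracy, once reached, is kept.

\begin{lemma}[Sums of random permutations]\label{lem:perm}
Let $V_1,\dots,V_N$ be independent and uniform on $\Perm(m)$.
\begin{enumerate}
\item[(a)] Any $t$ prescribed entries of these matrices all equal one with
probability at most $(e/m)^t$. Among $f$ prescribed entries, at least $t$ equal one
with probability at most $(e^2f/(mt))^t$.
\item[(b)] For each row $a$, $\EE\max_b\sum_kV_k(a,b)\le C(N/m+\log(2N))$.
\item[(c)] Let $N\ge n/2$, $m\ge n$, and $k_0:=\lceil10m\log n/n\rceil$. For large
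$n$, the sum $\sum_kV_k$ has a zero $k_0\times k_0$ submatrix with probability at
most $n^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $(m)_t=m(m-1)\cdots(m-t+1)$. For one matrix, the first probability in (a) is
zero or $1/(m)_t$, and $(m)_t\ge(m!)^{t/m}\ge(m/e)^t$ for $t\le m$. Independence and
$\binom ft\le(ef/t)^t$ give (a).

For (b), the number of other matrices that agree with $V_k$ in row $a$ is binomial
with mean at most $N/m$. For $t\ge6N/m$, it is at least $t$ with probability at most
$2^{-t}$. Take a union bound over $k$ and sum the tail.

For (c), one matrix vanishes on a given $k_0\times k_0$ submatrix with probability
at most $(1-k_0/m)^{k_0}$. All of them do so with probability at most
$e^{-nk_0^2/(2m)}\le n^{-5k_0}$. There are at most
$(em/k_0)^{2k_0}\le n^{2k_0}$ submatrices.
\end{proof}

\begin{lemma}[Corrupted votes]\label{lem:noise}
Let $m\ge n^{1+\chi}$ for a fixed $\chi>0$. The following hold w.h.p.
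\begin{enumerate}
\item[(a)] $\ip{Q'}{WQ}\le Cnm$ for all $Q,Q'\in\Perm^n(m)$.
\item[(b)] $\err(Z^{(t)})\ge1-|S_t|/n-o(1)$, uniformly in $t\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $G$ and fix $Q,Q'$. Then
\[
\ip{Q'}{WQ}=\sum_{i<j\text{ corrupted}}
\ip{U_{ij}}{Q_i'Q_j^\top+Q_i(Q_j')^\top}.
\]
This is at most twice the number of ones among at most $n^2m$ prescribed entries.
Let $K\ge\max\{8,3(1+\chi)/\chi\}$ be an integer. By Lemma~\ref{lem:perm}(a), that
number reaches $Knm$ with probability at most $(n/m)^{Knm}\le m^{-3nm}$. There are
at most $m^{2nm}$ pairs $Q,Q'$, which proves (a).

For every $R\in\Perm(m)$ and every $t$,
\[
\sum_i\ip R{Z_i^{(t)}}\le m|S_t|+\sum_a\max_b\sum_{i\notin S_0}U_{i1}(a,b).
\]
The last term has expectation $O(m\log n)$ by Lemma~\ref{lem:perm}(b), so (b)
follows from Markov's inequality.
\end{proof}

\begin{lemma}[The clean graph]\label{lem:graph}
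Let $n\pi_0\gg\log n$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] All degrees are $(1+o(1))n\pi_0$, and
$\|B-\pi_0\one\one^\top\|_2\le C\sqrt{n\pi_0}$.
\item[(b)] For all $A,A'\subseteq[n]$,
\[
e_G(A',A):=\one_{A'}^\top B\one_A\le16\pi_0|A||A'|+6(|A|+|A'|)\log n.
\]
\item[(c)] Under Assumption~\ref{ass:two}, put $V:=[n]\setminus S_0$,
$T:=\{j\in V:\deg_{S_0}(j)\ge r\}$, and $\kappa:=\pi_0|T|$. Then
$\kappa\ge cn\pi_0\lambda^r$, and $\deg_T(i)\ge\kappa/2$ for every $i\in V$.
\end{enumerate}
\end{lemma}

\begin{proof}
The degree bound follows from Chernoff's inequality. Theorem~5.2 of~\cite{LR} gives
$\|B-\EE B\|_2\le C\sqrt{n\pi_0}$ w.h.p.\ when $n\pi_0\ge\log n$, which completes
(a).

For (b), $e_G(A',A)$ is at most twice a binomial variable of mean at most
$\pi_0|A||A'|$. This variable reaches $t=8\pi_0|A||A'|+3(|A|+|A'|)\log n$ with
probability at most $e^{-t}$. Sum over nonempty $A,A'$.

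For (c), expose first the edges at vertex $1$, so that w.h.p.\
$|S_0|=(1+o(1))n\pi_0$. Next expose the edges between $S_0\setminus\{1\}$ and $V$.
The vertices of $V$ belong to $T$ independently, each with probability at least
$\binom{|S_0|-1}{r}\pi_0^r(1-\pi_0)^{|S_0|}\ge c\lambda^r$. Hence
$|T|\ge cn\lambda^r$ w.h.p., and then $\kappa\gg\log n$. The edges inside $V$ are
still unexposed, so Chernoff's inequality and a union bound give the last claim.
\end{proof}

\begin{lemma}[Persistence]\label{lem:persist}
Let $n\pi_0\gg\log n$. On the events of Lemmas~\ref{lem:noise}(a)
and~\ref{lem:graph}(a), every $s$-trajectory satisfies
\[
\err(Q^{(t)})\le\err(Q^{(t_0)})+o(1)\qquad\text{for all }t\ge t_0\ge0,
\]
where the $o(1)$ term does not depend on $t$, $t_0$, or the trajectory.
\end{lemma}

\begin{proof}
The form $\Phi(Q',Q)=\ip{Q'}{(L+sI)Q}$ is symmetric, and $Q^{(t+1)}$ maximizes
$\Phi(\cdot,Q^{(t)})$. Hence $\Phi_t:=\Phi(Q^{(t+1)},Q^{(t)})$ satisfies
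$\Phi_t\ge\Phi(Q^{(t-1)},Q^{(t)})=\Phi_{t-1}$. Comparison with estimates whose
blocks all equal one matrix $R$ gives
\[
\Phi_{t_0}\ge\max_R\sum_j\deg(j)\ip R{Q_j^{(t_0)}}
\ge(1-o(1))\,n^2\pi_0m\,\bigl(1-\err(Q^{(t_0)})\bigr).
\]
Splitting $B$ into $\pi_0\one\one^\top$ and a remainder gives
\[
\Phi_t\le n^2\pi_0m\,\bigl(1-\err(Q^{(t)})\bigr)+C\sqrt{n\pi_0}\,nm+Cnm.
\]
Divide the inequality $\Phi_{t_0}\le\Phi_t$ by $n^2\pi_0m$.
\end{proof}

\subsection{Two-Step Recovery from the Reference Column}
\label{sec:two}

The event in the next theorem depends only on the measurements. It covers all
nearby starts at once, which will allow us to apply it to the spectral initializer.

\begin{theorem}[Two-step recovery]\label{th:two}
Under Assumption~\ref{ass:two}, w.h.p.\ every $0$-trajectory with
$d(Q^{(0)},Z)\le m/n$ satisfies
\[
\err(Q^{(0)})=1-o(1),\qquad\sup_{t\ge2}\err(Q^{(t)})=o(1).
\]
\end{theorem}

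\begin{proof}
The first claim follows from Lemma~\ref{lem:noise}(b), since $|S_0|=o(n)$ w.h.p.\
and $|\err(Q^{(0)})-\err(Z)|\le n^{-2}$. By Lemma~\ref{lem:persist}, it remains to
bound $\err(Q^{(2)})$.

\step{Intuition behind the proof.}
The first update nearly corrects the blocks in $T$. The other blocks become
complicated functions of the measurements. We need only know that no wrong label
is nearly as popular as the right one. The uniform bounds above then control the
second update.

\smallskip
Condition on a graph satisfying Lemma~\ref{lem:graph}. By
Assumption~\ref{ass:two},
\begin{equation}\label{eq:kappa}
\kappa\gg\log n,\qquad\kappa\gg\pi_0n^2/m.
\end{equation}
Put $d_0:=d(Q^{(0)},Z)$. For $j\ne1$,
\[
(LZ)_j=\deg_{S_0}(j)\,I+N_j,
\]
where $N_j$ is the sum of the remaining votes. The vote of $k$ in this sum is
$U_{jk}$, $U_{k1}$, or $U_{jk}U_{k1}$, and different $k$ involve different
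corruptions. Thus $N_j$ is a sum of between $n/2$ and $n$ independent uniform
permutation matrices. The actual score $(LQ^{(0)})_j$ is obtained by changing at
most $d_0$ rows of the votes in total.

\step{Step 1: The blocks in $T$.}
Let $j\in T$ and $w_j:=d(Q_j^{(1)},I)$. Put $\xi_j:=\sum_{a,b}\binom{N_j(a,b)}r$.
Changing one row of one vote changes its inner product with $Q_j^{(1)}-I$ by at most
two. The diagonal entries of $(LZ)_j$ are at least $r$, and $x-r\le\binom xr-1$ for
integers $x\ge0$. Optimality therefore gives
\[
0\le\ip{Q_j^{(1)}-I}{(LZ)_j}+2d_0\le\xi_j-w_j+2d_0.
\]
Also $\EE\xi_j\le m^2(n/m)^r=o(m)$. By Markov's inequality for $\sum_{j\in T}\xi_j$,
w.h.p.
\begin{equation}\label{eq:T}
\sum_{j\in T}w_j=o(m|T|).
\end{equation}

\step{Step 2: Labels that received no vote.}
Call a pair $(j,a)$ \emph{exceptional} if $j=1$, or if $Q_j^{(1)}$ gives row $a$ a
label $b$ with $(LZ)_j(a,b)=0$. Fix $j\ne1$ and discard the at most $d_0$ rows in
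which $(LQ^{(0)})_j$ and $(LZ)_j$ differ. Let $a,a'$ be two remaining exceptional
rows, with labels $b,b'$. Exchanging these labels cannot increase the score, so the
entries $(a,b')$ and $(a',b)$ also vanish. The remaining exceptional rows and their
labels thus form a zero square submatrix of $N_j$. By Lemma~\ref{lem:perm}(c) and a
union bound over $j$, w.h.p.\ the number of exceptional pairs is at most
\begin{equation}\label{eq:exc}
m+n(d_0+k_0)\le13m\log n.
\end{equation}

\step{Step 3: Popularity of wrong labels.}
For $a\ne b$, let $A_{ab}$ be the set of $j$ such that $Q_j^{(1)}(a,b)=1$ and
$(j,a)$ is not exceptional. Then
\[
|A_{ab}|\le x_a:=\max_{b'}\sum_{j\ne1}N_j(a,b').
\]
We split the terms of $\sum_{j\ne1}N_j$ into three groups. The first consists of the
matrices $U_{k1}$, $k\in V$, each occurring $\deg(k)+1\le2n\pi_0$ times. The other
two consist of the matrices $U_{jk}Z_k$ for corrupted pairs with $j,k\ne1$,
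according as $j<k$ or $j>k$. Given $Z$, the matrices within each of these two groups
are independent and uniform. Lemma~\ref{lem:perm}(b) gives
$\EE x_a\le C(n\pi_0\log n+n^2/m)$. By $\lambda\le1$ and \eqref{eq:kappa}, we have
$\pi_0\EE x_a=o(\kappa)$. Hence w.h.p.
\begin{equation}\label{eq:camps}
\pi_0\sum_ax_a=o(\kappa m).
\end{equation}

\step{Step 4: The second update.}
For $a\ne b$, let $A'_{ab}:=\{i\in V:Q_i^{(2)}(a,b)=1\}$, and put
$w:=\sum_{a\ne b}|A'_{ab}|$. Compare $Q_i^{(2)}$ with $I$ in~\eqref{eq:ppm} and sum
over $i\in V$. This gives
\begin{equation}\label{eq:opt}
\sum_{a\ne b}\sum_{i\in A'_{ab}}(LQ^{(1)})_i(a,a)
\le\sum_{a\ne b}\sum_{i\in A'_{ab}}(LQ^{(1)})_i(a,b).
\end{equation}
On the left, keep only the clean votes from $T$. Each $i\in V$ has at least
$\kappa/2$ neighbors in $T$, and a wrong row of a block in $T$ removes at most
$2n\pi_0$ of these votes. By~\eqref{eq:T}, the left side is at least
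\[
\frac{\kappa w}2-2n\pi_0\sum_{j\in T}w_j=\frac{\kappa w}2-o(\kappa nm).
\]
On the right, corrupted votes contribute at most $Cnm$ by
Lemma~\ref{lem:noise}(a). Clean votes from exceptional pairs contribute at most
$26n\pi_0m\log n$ by~\eqref{eq:exc}. For fixed $a$, the sets $A_{ab}$ are disjoint,
and so are the sets $A'_{ab}$. By Lemma~\ref{lem:graph}(b), the other clean votes
contribute
\[
\sum_{a\ne b}e_G(A'_{ab},A_{ab})\le\sum_a\bigl(16\pi_0nx_a+12n\log n\bigr).
\]
By \eqref{eq:kappa} and \eqref{eq:camps}, all three contributions are
$o(\kappa nm)$.

\step{Conclusion.}
Inequality~\eqref{eq:opt} now gives $w=o(nm)$, so
$nm\err(Q^{(2)})\le w+m|S_0|=o(nm)$. The events used above concern $G$, $W$, and
the matrices $N_j$ only. They do not depend on $Q^{(0)}$ or on the tie-breaking.
\end{proof}

\subsection{Bootstrap Percolation and the Sharp Threshold for Exact Recovery}
\label{sec:boot}

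In the reference column, an incorrect block is supported by the vote of image~$1$.
A shift raises its weight to $1+s$, strictly between one vote and two. The
difficulty is that corrupted votes do coincide: two uniform permutations agree in
one row on average, however large $m$ is. We show that these coincidences never pay
for a whole cycle of reassignments.

\begin{theorem}[Exact description of the shifted trajectory]\label{th:boot}
Fix $s\in(0,1)$, put $\gamma:=\min\{s,1-s\}$, and let $m\ge n^{1+3/\gamma}$. For
any $\pi_0$, with probability $1-O(n^{-1/2})$,
\begin{equation}\label{eq:margin}
\bigl\langle Z_i^{(t+1)}-R,\ ((L+sI)Z^{(t)})_i\bigr\rangle
\ge\frac\gamma4\,d(R,Z_i^{(t+1)})
\end{equation}
for all $t\ge0$, $i\in[n]$, and $R\in\Perm(m)$. On this event, $(Z^{(t)})_{t\ge0}$
is the only $s$-trajectory starting at $Z$.
\end{theorem}

\begin{proof}
Condition on $G$. The sets $S_t$ are then deterministic, and they are constant for
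$t\ge n$. It suffices to show that~\eqref{eq:margin} fails with probability
$O(n^{-5/2})$ for fixed $i$ and $t$.

\step{Step 1: The form of the score.}
Put $M:=((L+sI)Z^{(t)})_i(Z_i^{(t+1)})^\top$. We claim that
\begin{equation}\label{eq:form}
M=uI+u'Y+N,\qquad u\ge1+s,\qquad 0\le u'\le u-\gamma,
\end{equation}
where $u,u'$ are deterministic, $Y$ is uniform, and $N$ is a sum of at most $n$
uniform permutation matrices, independent of each other and of $Y$.

Let $i\ne1$ and $k:=\deg_{S_t}(i)$. The clean neighbors in $S_t$ vote for $I$. Every
other $j$ votes for $U_{ij}$, $U_{j1}$, or $U_{ij}U_{j1}$, and these votes are
independent and uniform. If $i\in S_t$, then $k\ge1$, and we take $u=k+s$ and
$u'=0$. If $i\notin S_t$, the vote of $j=1$ is the current block $U_{i1}$, so the
score is
\[
kI+(1+s)U_{i1}+(\text{independent uniform votes}).
\]
For $k\ge2$ we have $Z_i^{(t+1)}=I$, and we take $u=k$ and $u'=1+s$. For $k\le1$ we
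have $Z_i^{(t+1)}=U_{i1}$. Multiplication by $U_{i1}^\top$ preserves the joint law
of the other votes and their independence of $U_{i1}$, and we take $u=1+s$ and
$u'=k$.

For $i=1$, the vote of $j$ is $U_{1j}$ if $j\in S_t\setminus S_0$, and is $I$
otherwise. At least one vote is of the second kind, because $S_0=\{1\}$ implies
$S_t=\{1\}$. Thus~\eqref{eq:form} holds with $u'=0$.

\step{Step 2: Profitable cycles.}
Decompose $R(Z_i^{(t+1)})^\top$ into cycles. It suffices to show that every cyclic
permutation $R'$ of $\ell\ge2$ points satisfies $\ip{I-R'}M\ge\gamma\ell/4$. Suppose
that $\ell_1$ of the $\ell$ off-diagonal ones of $R'$ are also ones of $Y$, and let
$v$ be the sum of $N$ over these $\ell$ positions. Then
$\ip{I-R'}M\ge u\ell-u'\ell_1-v$. A violation forces
\[
v>u(\ell-\ell_1)+(u-u')\ell_1-\frac{\gamma\ell}4
\ge(\ell-\ell_1)+\frac{3\gamma\ell}4.
\]
There are at most $m^\ell$ cycles of length $\ell$. Apply
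Lemma~\ref{lem:perm}(a) to $Y$, and to $N$ with $f\le n\ell$ and
$t=\ell-\ell_1+\lceil3\gamma\ell/4\rceil$. The probability of a violation is at most
\[
\sum_{\ell\ge2}m^\ell\sum_{\ell_1=0}^\ell\binom\ell{\ell_1}
\Bigl(\frac em\Bigr)^{\ell_1}\Bigl(\frac{Cn}m\Bigr)^{\ell-\ell_1+3\gamma\ell/4}
=\sum_{\ell\ge2}\Bigl[(e+Cn)\Bigl(\frac{Cn}m\Bigr)^{3\gamma/4}\Bigr]^\ell.
\]
Since $(n/m)^{3\gamma/4}\le n^{-9/4}$, this is $O(n^{-5/2})$.

Finally, \eqref{eq:margin} makes $Z_i^{(t+1)}$ the unique maximizer at $Z^{(t)}$,
and the last assertion follows by induction.
\end{proof}

\begin{corollary}[Sharp threshold]\label{cor:sharp}
Fix $\epsilon\in(0,1)$ and recall that $\pi_c=(2n^2)^{-1/3}$. Under the assumptions
of Theorem~\ref{th:boot}, the $s$-trajectory from $Z$ has the following behavior
w.h.p.
\begin{enumerate}
\item[(a)] If $\pi_0\ge(1+\epsilon)\pi_c$, then $Q_i^{(t)}=P_iP_1^\top$ for all
$i\in[n]$ and all $t\ge C\log\log n$.
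\item[(b)] If $\pi_0\le(1-\epsilon)\pi_c$, then only $O(n^{1/3})$ blocks ever
change, and $\inf_{t\ge0}\err(Q^{(t)})=1-o(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We use the following case of~\cite[Theorems~3.1 and~3.10]{JLTV}. Run two-neighbor
bootstrap percolation on $G(N,p)$, with $p$ of order $N^{-2/3}$, from $a$ vertices
chosen independently of the graph. Suppose that $2Np^2a\to\alpha\in(0,\infty)$. If
$\alpha<1$, then w.h.p.\ at most $2a$ vertices are ever active. If $\alpha>1$, then
w.h.p.\ all vertices are active after $O(\log\log N)$ rounds.

No vertex outside $S_0$ is adjacent to vertex $1$. Hence $S_t\setminus\{1\}$ is this
process on the graph $G-1$, started from an independent set of size
$a\sim\operatorname{Binomial}(n-1,\pi_0)$. For $\pi_0=(1\pm\epsilon)\pi_c$, we have
$2(n-1)\pi_0^2a\to(1\pm\epsilon)^3$ in probability. Each $S_t$ increases when edges
are added to $G$. Thus w.h.p.\ $S_t=[n]$ for $t\ge C\log\log n$ in case (a), and
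$\sup_t|S_t|=O(n^{1/3})$ in case (b). Theorem~\ref{th:boot} and
Lemma~\ref{lem:noise}(b) finish the proof.
\end{proof}

\subsection{Spectral Initialization}
\label{sec:spec}

Regard $L$ as the adjacency matrix of a graph on $[n]\times[m]$. Below the spectral
threshold, its leading eigenvectors do not align with the truth, but they still
take positively correlated values at adjacent vertices. For large $m$, this
correlation dominates the blocks of $\Pi$.

\begin{theorem}[The spectral initializer below the threshold]\label{th:spec}
There is an absolute constant $c_0\in(0,1)$ such that the following holds. If
$m\ge n^{100}$ and $\pi_0\le c_0n^{-1/2}$, then w.h.p.\ every choice
in~\eqref{eq:sp} satisfies
\[
d(Q^{\rm sp},Z)\le m^{0.99}.
\]
Moreover, the overlap of $\Pi$ with the true projector $\Pi_\star:=PP^\top/n$
satisfies
\[
m^{-1}\ip\Pi{\Pi_\star}=O_{\mathbb P}(n^{-1/2}).
\]
\end{theorem}

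We first study the limit $m\to\infty$. Fix $G$, and let $F$ be the free group with
one generator $g_{ij}$ for each corrupted pair $i<j$. Write $\id$ for its identity.
Put $g_{ji}=g_{ij}^{-1}$, and put $g_{ij}=\id$ if $ij$ is clean or $i=j$. Let $X$ be
the graph on $[n]\times F$ in which $(j,w)$ is adjacent to $(i,g_{ij}w)$ for every
$i\ne j$. Let $H$ be its adjacency operator divided by $\sqrt n$. Define a
probability measure $\mu$ by
\[
\mu(\varphi):=\frac1n\sum_i\varphi(H)_{(i,\id),(i,\id)}.
\]

\begin{lemma}[Entries of the limiting operator]\label{lem:limit}
There are absolute constants $\theta,c_1,C>0$ such that the following holds for
large $n$ whenever $G$ has maximum degree $\Delta\le\theta\sqrt n$. We have
$\|H\|\le2.05$, and $\mu$ has density at most $2$. Let $\varphi\ge0$ be continuous
and vanish on $(-\infty,0.05]$, and put $\nu:=c_1\mu(\varphi)/\sqrt n$. Then
\[
\begin{aligned}
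\varphi(H)_{xy}&\ge10\nu&&\text{if $x$ and $y$ are equal or adjacent},\\
|\varphi(H)_{xy}|&\le\nu&&\text{otherwise}.
\end{aligned}
\]
Also $|\varphi(H)_{xy}|\le C\nu$ whenever $x\ne y$.
\end{lemma}

\begin{proof}
Take $\theta\le1/20$. The constants below do not depend on $\theta$, although the
required size of $n$ does. Each \emph{sheet} $[n]\times\{w\}$ carries a copy of $G$.
Contracting the sheets gives the Cayley tree of $F$, and each edge of that tree
comes from exactly one edge of $X$, which we call a \emph{bridge}. The bridges form
a forest with degrees less than $n$, so their adjacency operator has norm at most
$2\sqrt n$. Hence $\|H\|\le2+\theta$, and the same holds for restrictions of $H$.

\step{Step 1: Reduction to one sheet.}
Let $z=E-\mathrm i\eta$ with $\eta>0$, and put $\Gamma=(z-H)^{-1}$. For an ordered
corrupted pair $(i,j)$, cut the bridge from $(i,w)$ to $(j,g_{ji}w)$. The sheets on
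the side of the second vertex form a \emph{branch} rooted at that vertex. Let
$\zeta_{ij}$ be the diagonal entry, at the root, of the resolvent of $H$ restricted
to the branch. It does not depend on $w$, and $\im\zeta_{ij}>0$. Define
\[
\sigma_j:=\frac1n\sum_{k:\,jk\text{ corrupted}}\zeta_{jk},\qquad
D_j:=\frac1{z-\sigma_j},\qquad D_j^{(i)}:=\frac1{z-\sigma_j+\zeta_{ji}/n}.
\]
We call the numbers $D_j$ and $D_j^{(i)}$ \emph{weights}. By the Schur complement
formula, the restriction of $\Gamma$ to a sheet is
\begin{equation}\label{eq:K}
K=\bigl(\operatorname{diag}(D_1^{-1},\dots,D_n^{-1})-B/\sqrt n\bigr)^{-1}.
\end{equation}
The restriction of a branch resolvent to its root sheet has the same form, with
$D_j^{(i)}$ in place of $D_j$ at the root. Its entry at the root is $\zeta_{ij}$.

Suppose that $\ell$ bridges separate the sheets of $x$ and $y$. The resolvent
identity, applied at each bridge in turn, gives
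\begin{equation}\label{eq:path}
\Gamma_{xy}=n^{-\ell/2}\prod_{k=0}^{\ell}K^{[k]}_{u_kv_k}.
\end{equation}
Here each $K^{[k]}$ is one of the matrices just described, and $u_k,v_k$ are the
points where the route from $x$ to $y$ enters and leaves its $k$th sheet.

\step{Step 2: An expansion for bounded weights.}
Put $\omega:=\max_j\im(\sigma_j-z)>0$. Write $Y=O_*(\rho)$ if $|Y|\le C\rho$ and
$|\im Y|\le C\rho\omega$. Suppose for now that all weights have modulus at most $5$.
Since $\im(z-\sigma)^{-1}=|z-\sigma|^{-2}\im(\sigma-z)$, their imaginary parts lie
in $(0,25\omega]$. A product of $k+1$ weights thus has modulus at most $5^{k+1}$,
and its imaginary part is at most $(k+1)5^{k+2}\omega$ in absolute value. At most
$\Delta^{k-1}$ walks of length $k\ge1$ join two given vertices of $G$. Summing the
Neumann series of~\eqref{eq:K} over $k\ge2$ gives
\begin{equation}\label{eq:neu}
K_{uv}=D_u\one_{\{u=v\}}+n^{-1/2}D_uD_vB_{uv}+O_*(\theta n^{-1/2}),
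\end{equation}
and likewise for the branch matrices. In particular $\zeta_{ij}=O_*(1)$, and so
\[
D_j^{(i)}-D_j=-D_jD_j^{(i)}\zeta_{ji}/n=O_*(1/n),\qquad
\zeta_{ij}=D_j+O_*(n^{-1/2}).
\]
The sum defining $\sigma_j$ omits at most $\Delta+1$ indices. Therefore
\begin{equation}\label{eq:sigma}
\sigma_j=\frac1n\sum_kD_k+O_*(n^{-1/2})\qquad\text{for every }j.
\end{equation}
It follows that any two weights differ by $O(n^{-1/2})$, and that every weight $D$
satisfies
\begin{equation}\label{eq:quad}
D+D^{-1}=z+O(n^{-1/2}).
\end{equation}

\step{Step 3: The weights are bounded.}
If $|z|\ge3$, then $|\zeta_{ij}|\le1/0.95$ by the norm bound, so all weights have
modulus less than $1$. If $|z|\le3$ and all weights have modulus at most $5$, then
\eqref{eq:quad} shows that they have modulus at most $4$. The weights are continuous
in $z$. Decreasing $\eta$ with $E$ fixed, we conclude that they have modulus at most
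$4$ for all $z$. Thus Step~2 always applies. In particular $|\Gamma_{xx}|\le5$, and
Stieltjes inversion bounds the density of $\mu$ by $5/\pi<2$.

\step{Step 4: Comparison of the entries.}
Let $x=(i,w)$ and $y=(j,w')$. Every factor in the product in~\eqref{eq:path} is
$O_*(1)$, and an off-diagonal factor is $O_*(n^{-1/2})$. If $x$ and $y$ lie in
different sheets, this gives $\Gamma_{xy}=O_*(1/n)$ unless they are the two ends of
a bridge. The bound is uniform in $\ell$, since
$(\ell+1)C^{\ell+1}n^{-\ell/2}=O(1/n)$ for $\ell\ge2$. Together
with~\eqref{eq:neu}, we obtain
\begin{equation}\label{eq:three}
\Gamma_{xy}=
\begin{cases}
D_i+O_*(n^{-1/2}),&x=y,\\
n^{-1/2}D_iD_j+O_*(\theta n^{-1/2}),&x,y\text{ adjacent},\\
O_*(\theta n^{-1/2}),&\text{otherwise}.
\end{cases}
\end{equation}

Now let $0.05\le E\le2.5$ and $\eta\le1$. Equation~\eqref{eq:quad} gives
$|D_j|\ge1/8$. Its real part is $(1+|D_j|^{-2})\re D_j=E+o(1)$, so $\re D_j\ge c$.
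By~\eqref{eq:sigma}, the numbers $\im(\sigma_j-z)$ differ by $O(\omega n^{-1/2})$,
so each is at least $\omega/2$. Hence $\im D_j\ge\omega/128$ and
$\im(D_iD_j)\ge c\omega$.

Let $\varrho(z):=n^{-1}\sum_i\im\Gamma_{(i,\id),(i,\id)}$. By~\eqref{eq:three},
$c\omega\le\varrho\le C\omega$. Thus $\im\Gamma_{xy}\ge c'\varrho/\sqrt n$ in the
first two cases of~\eqref{eq:three}. Also $|\im\Gamma_{xy}|\le C'\varrho/\sqrt n$
in the second case, and $|\im\Gamma_{xy}|\le C'\theta\varrho/\sqrt n$ in the third.
Set $c_1=c'/10$ and fix $\theta\le\min\{1/20,c_1/C'\}$. We may change $\varphi$
outside the spectrum so that it is supported in $[0.05,2.5]$. Multiply the three
inequalities by $\varphi(E)/\pi$, integrate over $E$, and let $\eta\downarrow0$.
\end{proof}

We next pass to finite $m$. For a word $w$ in $N$ free generators and their
inverses, let $w(U)$ be the result of substituting independent uniform permutations
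of $[m]$. Let $\rho_m(w_1,\dots,w_k)$ be the fraction of points of $[m]$ at which
$w_1(U),\dots,w_k(U)$ all agree. Let $\rho_\infty(w_1,\dots,w_k)$ be one if the
words are equal in the free group, and zero otherwise. A \emph{word statistic of
length $\ell$} is a finite linear combination $\Psi_m$ of products of at most two
such fractions. Its coefficients must not depend on $m$, and the words in each
product must have total length at most $\ell$. Replacing $\rho_m$ by $\rho_\infty$
defines $\Psi_\infty$. The proof of the next lemma follows the method
of~\cite{CGTV}.

\begin{lemma}[Comparison with the free group]\label{lem:poly}
Let $\Psi_m$ be a word statistic of length $\ell$ with $|\Psi_m|\le A$ for all $m$.
Put $J:=(N+1)\ell+2$. Then
\[
|\EE\Psi_m-\Psi_\infty|\le17AJ^4/m\qquad\text{for }m\ge4J^2.
\]
\end{lemma}

\begin{proof}
Since $\rho_m(\id)=1$, we may assume that each product has exactly two factors.
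Such a product is an average over two starting points. Follow each word, letter by
letter, from its starting point. The visited points and steps form a doubly rooted
directed graph whose edges are labeled by generators. The required agreements occur
precisely when this graph belongs to a finite list of isomorphism types, and the
list does not depend on $m$. Consider a type with $v$ vertices and $k_g$ edges
labeled $g$. Then $k:=\sum_gk_g\le\ell$ and $v\le k+2$. For $m\ge\ell+2$ and
$x=1/m$, its contribution to the expectation is
\[
\frac{(m)_v}{m^2\prod_g(m)_{k_g}}
=x^{k+2-v}\,\frac{\prod_{0\le j<v}(1-jx)}{\prod_g\prod_{0\le j<k_g}(1-jx)}.
\]
Put $p(x)=\prod_{0\le j<\ell}(1-jx)^N$. Then $p(1/m)\,\EE\Psi_m=f(1/m)$ for a
polynomial $f$ of degree at most $J$, and $|f(1/m)|\le A$. The expected fraction of
fixed points of a nontrivial word tends to zero~\cite{Nica}. Hence
$\rho_m\to\rho_\infty$ in probability, and $f(0)=\Psi_\infty$.

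Let $m_0=4J^2$, and let $\|\cdot\|$ be the supremum norm on $[0,1/m_0]$. Markov's
inequality for polynomials gives $\|f'\|\le2J^2m_0\|f\|$. Every point of the
interval is within $m_0^{-2}$ of some $1/m$ with $m\ge m_0$. Thus
$\|f\|\le A+\|f\|/2$, and so $\|f'\|\le16AJ^4$. This bounds $|f(1/m)-f(0)|$ by
$16AJ^4/m$. Finally, $|\EE\Psi_m-f(1/m)|\le A(1-p(1/m))\le AJ^2/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:spec}]
Take $c_0=\theta/2$. Then w.h.p.\ $\Delta\le\theta\sqrt n$, and we condition on such
a graph. Put $\widehat L:=L/\sqrt n$ and $\tau:=m^{-1/18}\le n^{-5}$. We always have
$\|\widehat L\|_2\le\sqrt n$.

\step{Step 1: Polynomial approximations.}
The measure $\mu$ has mean zero, second moment $1-1/n$, and support in
$[-2.05,2.05]$. Hence $\int\max\{x,0\}\,d\mu\ge0.2$, and so
$\mu([0.1,\infty))\ge0.04$. Choose $x_*\ge0.1$ with $\mu([x_*,\infty))=1/n$. Let
$\varphi$ be zero below $x_*-\tau$, one above $x_*$, and linear in between. The
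density bound gives
\begin{equation}\label{eq:mu}
1/n\le\mu(\varphi)\le1/n+2\tau,\qquad\mu(\varphi-\varphi^2)\le\tau.
\end{equation}
The number $\nu$ in Lemma~\ref{lem:limit} is therefore of order $n^{-3/2}$, and
$\tau\le\nu$. Let $\varphi_1(x)$ be zero for $|x|\le2\nu$, one for $|x|\ge3\nu$,
and linear in between.

By Jackson's theorem, a $\Lambda$-Lipschitz function on $[-a,a]$ is within
$C\Lambda a/q$ of a polynomial of degree $q$. Choose a polynomial $h$ within $\tau$
of $\varphi$ on $[-\sqrt n,\sqrt n]$, and a polynomial $h_1$ within $\tau$ of
$\varphi_1$ on $[-4,4]$, with
\[
\deg h\le Cn^{1/2}\tau^{-2},\qquad\deg h_1\le Cn^{3/2}\tau^{-1}.
\]
Expanding powers as sums over walks gives
\begin{equation}\label{eq:words}
h(\widehat L)_{ij}=\sum_{w\in F}h(H)_{(i,w),(j,\id)}\,w(U).
\end{equation}
Put $\alpha_i(w):=h(H)_{(i,w),(1,\id)}$. The only vertex of $\{i\}\times F$ that is
equal or adjacent to $(1,\id)$ is $(i,g_{i1})$, and $g_{i1}(U)=Z_i$. Thus
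\[
h(\widehat L)_{i1}=\alpha_i(g_{i1})Z_i+Y_i,\qquad
Y_i:=\sum_{w\ne g_{i1}}\alpha_i(w)\,w(U),
\]
and Lemma~\ref{lem:limit} gives
\begin{equation}\label{eq:alpha}
\alpha_i(g_{i1})\ge9\nu,\qquad|\alpha_i(w)|\le2\nu\quad\text{for }w\ne g_{i1}.
\end{equation}
Since $|h|\le2$ on $[-\sqrt n,\sqrt n]$, we also have $\sum_w\alpha_i(w)^2\le4$ and
$\|Y_i\|_2\le4$.

\step{Step 2: Four statistics.}
By~\eqref{eq:words}, the following are word statistics of length at most
$Cn^2\tau^{-3}$ in at most $n^2$ generators:
\[
\begin{array}{l|l}
\Psi_m&\Psi_\infty\\ \hline
\bigl(m^{-1}\tr h(\widehat L)-n\mu(h)\bigr)^2&0\\
m^{-1}\tr(h-h^2)(\widehat L)&n\mu(h-h^2)\\
m^{-1}\sum_{a,b}Y_i(a,b)^2\,h_1(Y_i(a,b))
 &\sum_{w\ne g_{i1}}\alpha_i(w)^2\,h_1(\alpha_i(w))\\
m^{-1}\ip{h(\widehat L)}{\Pi_\star}&n^{-1}\sum_{i,j}h(H)_{(i,\id),(j,\id)}
\end{array}
\]
Here we used $m^{-1}\tr w(U)=\rho_m(w,\id)$ and, for $k\ge1$,
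\[
m^{-1}\sum_{a,b}\prod_{l=1}^kw_l(U)(a,b)=\rho_m(w_1,\dots,w_k).
\]
With $h$ and $h_1$ held fixed, the operator-norm bounds above hold for permutations
of every size. They bound each statistic by $Cn^2$. Apply Lemma~\ref{lem:poly} with
$J\le Cn^4\tau^{-3}$. Since $n\le m^{0.01}$, we have $m\ge4J^2$, and in each row of
the table
\begin{equation}\label{eq:transfer}
|\EE\Psi_m-\Psi_\infty|\le Cn^{18}\tau^{-12}/m\le\tau^2.
\end{equation}

\step{Step 3: The projector is close to $h(\widehat L)$.}
Let $f_1\ge f_2\ge\cdots$ be the values of $\varphi$ at the ordered eigenvalues of
$\widehat L$. Let $k_*$ count those with $f_k\ge1/2$, and put
\[
\beta:=\sum_k|\one_{\{k\le k_*\}}-f_k|\le2\sum_kf_k(1-f_k).
\]
Then $|k_*-m|\le|\sum_kf_k-m|+\beta$, and hence
\[
\|\Pi-\varphi(\widehat L)\|_F^2\le\sum_k|\one_{\{k\le m\}}-f_k|
\le|\tr\varphi(\widehat L)-m|+4\tr(\varphi-\varphi^2)(\widehat L).
\]
Replacing $\varphi$ by $h$ changes each trace by $O(\tau nm)$. The first two rows of
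the table, together with \eqref{eq:mu} and \eqref{eq:transfer}, therefore give
\begin{equation}\label{eq:frob}
\EE\|\Pi-h(\widehat L)\|_F^2\le C\tau nm.
\end{equation}
The bound used here depends only on the eigenvalues, so it covers every choice of
$\Pi$.

\step{Step 4: Rounding.}
Let $Y_i'$ consist of the entries of $Y_i$ that exceed $3\nu$ in absolute value,
with zeros elsewhere. By~\eqref{eq:alpha}, the limit in the third row of the table
is at most $4\tau$. Since $\varphi_1\le h_1+\tau$ and $\|Y_i\|_F^2\le16m$, we obtain
$\EE\|Y_i'\|_F^2\le21\tau m$. Write
\[
\Pi_{i1}=\alpha_i(g_{i1})Z_i+(Y_i-Y_i')+E_i,\qquad
E_i:=Y_i'+(\Pi-h(\widehat L))_{i1}.
\]
By~\eqref{eq:frob}, $\EE\sum_i\|E_i\|_F^2\le C\tau nm$. Let
$d_i:=d(Q_i^{\rm sp},Z_i)$. The matrix $Q_i^{\rm sp}-Z_i$ has $2d_i$ nonzero
entries, all of modulus one. Optimality in~\eqref{eq:sp} gives
\[
0\le\ip{Q_i^{\rm sp}-Z_i}{\Pi_{i1}}\le-9\nu d_i+6\nu d_i+\sqrt{2d_i}\,\|E_i\|_F,
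\]
so $d_i\le\|E_i\|_F^2/\nu^2$. The sum of these upper bounds has expectation at most
\[
C\tau n^4m\le Cm^{1-1/18+0.04}=o(m^{0.99}).
\]
Markov's inequality proves the first assertion.

By Lemma~\ref{lem:limit}, the limit in the last row of the table is at most
$\mu(\varphi)+Cn\nu+\tau=O(n^{-1/2})$. Since $\|\Pi_\star\|_F=\sqrt m$,
\eqref{eq:transfer} and \eqref{eq:frob} give
\[
m^{-1}\EE\ip\Pi{\Pi_\star}\le O(n^{-1/2})+\tau^2+C\sqrt{\tau n}=O(n^{-1/2}).
\]
The overlap is nonnegative, so Markov's inequality proves the second assertion.
\end{proof}

\begin{corollary}[End-to-end recovery below the spectral threshold]\label{cor:end}
Let $\pi_0\le c_0n^{-1/2}$ and $Q^{(0)}=Q^{\rm sp}$.
\begin{enumerate}
\item[(a)] If $m\ge n^{100}$ and $\pi_0\gg n^{-3/5}(\log n)^{1/5}$, then w.h.p.\
every $0$-trajectory satisfies
\[
\err(Q^{(0)})=1-o(1),\qquad\sup_{t\ge2}\err(Q^{(t)})=o(1).
\]
\item[(b)] Fix $s,\epsilon\in(0,1)$, and suppose that
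$t_*:=\log m/(200\log n)\gg\log\log n$. Then w.h.p.\ every $s$-trajectory satisfies
\[
\begin{aligned}
\sup_{t\ge C\log\log n}\err(Q^{(t)})&=o(1)&&\text{if }\pi_0\ge(1+\epsilon)\pi_c,\\
\inf_{t\le t_*}\err(Q^{(t)})&=1-o(1)&&\text{if }\pi_0\le(1-\epsilon)\pi_c.
\end{aligned}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from Theorem~\ref{th:spec} and Theorem~\ref{th:two} with $r=2$,
because $m^{0.99}\le m/n$.

In (b), $m$ eventually exceeds every fixed power of $n$, so Theorems~\ref{th:boot}
and~\ref{th:spec} both apply. Put $d_t:=d(Q^{(t)},Z^{(t)})$. Replacing $Z^{(t)}$ by
$Q^{(t)}$ changes the left side of~\eqref{eq:margin} by at most $2d_t$. Taking
$R=Q_i^{(t+1)}$ and using its optimality gives
$d(Q_i^{(t+1)},Z_i^{(t+1)})\le8d_t/\gamma$. Hence $d_{t+1}\le n^2d_t$ for large $n$,
and $d_t\le n^{2t}m^{0.99}\le m$ for $t\le t_*$. Up to this time, $\err(Q^{(t)})$
and $\err(Z^{(t)})$ differ by at most $1/n$. Corollary~\ref{cor:sharp} gives both
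conclusions for $t\le t_*$, and Lemma~\ref{lem:persist} extends the first to all
later times.
\end{proof}

\end{document}
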